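# RESONANCE LIMITS OF DISTRIBUTED ACCELERATED NASH EQUILIBRIUM LEARNING OVER DIRECTED SUBNETWORKS

Claude

*Autonomous unpublished manuscript*

This paper studies how far the $O(1/t^2)$ guarantee of Zeng, Dou and Cui for two-subnetwork zero-sum games extends to strongly connected, weight-balanced directed graphs. The costs are convex with globally Lipschitz gradients, the agents share a damping parameter $\alpha>3$, and the coupling blocks are multiples of the identity with nonzero sum. The answer depends on the arithmetic of the spectrum of a matrix formed from the Laplacians and the coupling. An eigenvalue off the imaginary axis causes superexponential divergence. If the spectrum is imaginary and a generic regularity condition holds, rational independence of the frequencies preserves the $O(1/t^2)$ rate, whereas a rational relation can allow divergence with strongly convex costs. Consequently, if one subnetwork has at least three agents and the strategies have dimension at least eight, the weights and couplings for which the guarantee holds form a set of positive measure with empty interior. Near every regular undirected network, a necessary and sufficient condition is obtained for sufficiently large strategy dimension.

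*Keywords:* two-subnetwork zero-sum game, distributed accelerated algorithm, directed graph, nonlinear resonance, lower bound

*Classification:* 91A10, 37N40, 93A14, 34C29

## 1. INTRODUCTION

In a two-subnetwork zero-sum game, two teams optimize one payoff in opposite directions, and each agent knows only its own part of that payoff. Teammates must agree on a strategy through local communication. Since links are often one-way or unequally weighted, it matters whether an equilibrium-seeking algorithm tolerates directed graphs.

For algorithms without acceleration, this question has been studied in detail. Gharesifard and Cortés [4, 5] showed that distributed saddle-point dynamics may fail on weight-balanced digraphs, and proposed an additional consensus gain for costs with Lipschitz gradients. Subgradient methods over switching digraphs were developed in [7].

Building on the differential equation for Nesterov's method [13], Zeng, Dou and Cui [14] designed a distributed algorithm whose duality gap is $O(1/t^2)$ on undirected graphs. Trajectory convergence and finer rates for related primal-dual flows were obtained in [1, 6]. These analyses use the skew-symmetry of the primal-dual interaction, which is lost on a digraph. For Nesterov's equation without primal-dual extrapolation, it is known that nonconservative fields can cause instability [10], and quadratic games have been analyzed through eigenvalues [11].

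To our knowledge, the digraphs on which the algorithm of [14] keeps its rate have not been identified. Under Assumption 3.1 and with a common damping parameter, this paper makes the following contributions.

1. It shows that the guarantee fails if an interaction matrix $K$ has an eigenvalue off the imaginary axis. Such a coupling exists whenever one of the two Laplacians is not symmetric.

2. It proves the $O(1/t^2)$ rate for regular networks with imaginary spectrum and without a certain integer resonance, called a pump. Thus imaginary spectrum is necessary and sufficient for almost every network.

3. It constructs strongly convex games with divergent trajectories from pumps satisfying a rank condition. With $n$ agents and strategy dimension $p\ge4(n-1)$, this makes the criterion exact near regular undirected networks. For $p\ge8$, failure is dense as soon as one subnetwork has three or more agents.

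Section 2 collects preliminaries, and Section 3 describes the game and the algorithm. Section 4 contains the results and an example with four agents. Section 5 concludes the paper. Two lemmas are proved in the Appendix.

## 2. MATHEMATICAL PRELIMINARY

### 2.1. Notation

The imaginary unit is $\mathrm j$, the vector of ones is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean norm. When a matrix $M$ acts on a stack of vectors in $\mathbb R^p$, it stands for $M\otimes I_p$. The letter $C$ denotes positive constants that do not depend on time.

### 2.2. Graph Theory

The Laplacian $L$ of a weighted digraph has nonpositive off-diagonal entries and satisfies $L\mathbf 1=0$. Node $i$ receives from node $i'$ when $L_{ii'}<0$. The graph is *weight-balanced* if $\mathbf 1^\top L=0$, and *undirected* if $L=L^\top$.

Suppose that the graph is strongly connected and weight-balanced. Then zero is a simple eigenvalue of $L$, and the other eigenvalues have positive real parts. Moreover, $\operatorname{range}(L)=\mathbf 1^\perp$, and $x^\top Lx>0$ unless $x$ is a multiple of $\mathbf 1$.

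**Lemma 2.1.** If such a Laplacian is not symmetric, it has a real invariant plane on which $L^2$ is not self-adjoint.

*Proof.* There is an invariant plane on which $L$ is not self-adjoint. Indeed, a nonreal eigenvalue or a Jordan chain provides one. If neither exists, two eigenvectors with distinct eigenvalues fail to be orthogonal, and we take their span. The restriction $L_0$ to this plane has positive trace, and $L_0^2=(\operatorname{tr}L_0)L_0-(\det L_0)I$. □

### 2.3. Asymptotic Integration

The next lemma follows from classical methods of asymptotic integration [2]. A proof is included in the Appendix.

**Lemma 2.2.** Let $M$ be a real matrix that is diagonalizable over $\mathbb C$, with spectrum on the imaginary axis. Let $\Phi$ be smooth near $w_*$, with $Mw_*=0$ and $\Phi(w_*)\in\operatorname{range}(M)$. Then
$$\frac{\mathrm dw}{\mathrm d\tau}=Mw+\frac1\tau\Phi(w)$$
has a solution, defined for large $\tau$, that tends to $w_*$.

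## 3. PROBLEM FORMULATION AND DISTRIBUTED ALGORITHM

### 3.1. Problem Description

Subnetworks $\mathcal G_1$ and $\mathcal G_2$ have $n_1$ and $n_2$ agents and Laplacians $L_1$ and $L_2$. Their local strategies are $x_i,y_i\in\mathbb R^p$. The game is
$$\min_{L_1\mathbf x=0}\ \max_{L_2\mathbf y=0}\ \sum_{i=1}^{n_1}f_i(x_i)+\mathbf y^\top H\mathbf x-\sum_{i=1}^{n_2}g_i(y_i),\tag{1}$$
where $H\in\mathbb R^{n_2\times n_1}$. Thus each coupling block is a multiple of $I_p$, as in the simulations of [14]. The following assumption is in force throughout.

**Assumption 3.1.**

(1) Both graphs are strongly connected and weight-balanced, and $\bar h=\mathbf 1^\top H\mathbf 1\ne0$.

(2) All $f_i$ and $g_i$ are convex and have globally Lipschitz gradients.

A triple $(L_1,L_2,H)$ satisfying part (1) is called a *network*. It is *directed* if at least one Laplacian is not symmetric. Costs satisfying part (2) are called *admissible*. If $\bar h$ were zero, game (1) would split into two unrelated optimization problems.

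With $f=\sum f_i$ and $g=\sum g_i$, the Nash equilibrium conditions are
$$\nabla f(x^*)+\bar hy^*=0,\qquad \nabla g(y^*)-\bar hx^*=0.\tag{2}$$
A solution is obtained by minimizing the coercive function $f(x)+g^*(\bar hx)$, where $g^*$ is the convex conjugate. By cocoercivity, any two solutions have the same gradients, so the solution is unique.

### 3.2. Distributed Algorithm

Put $n=n_1+n_2$. Collect the strategies in $v=(\mathbf x,\mathbf y)$ and the multipliers in $\nu=(\lambda,\mu)$, and let $z=(v,\nu)$. List the costs $f_i,g_i$ as $F_1,\dots,F_n$, and set $F(v)=\sum_iF_i(v_i)$. Define
$$L=\begin{bmatrix}L_1&0\\0&L_2\end{bmatrix},\quad J=\begin{bmatrix}0&H^\top\\-H&0\end{bmatrix},\quad K=\begin{bmatrix}J&L\\-L&0\end{bmatrix},\quad \mathcal N(z)=\begin{bmatrix}\nabla F(v)+Lv\\0\end{bmatrix}.$$
With a common parameter $\alpha>3$, algorithm (8) of [14] is
$$\ddot z+\frac\alpha t\dot z+K\Big(z+\frac t2\dot z\Big)+\mathcal N(z)=0,\qquad t\ge t_0>0.\tag{3}$$
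Within its own subnetwork, each agent uses only its in-neighbors. Since $\mathcal N$ is globally Lipschitz, the state at any one time determines a unique trajectory on $[t_0,\infty)$.

Let $v^*$ be the consensus profile given by (2). The duality gap is
$$G(v)=F(v)-F(v^*)-\nabla F(v^*)^\top(v-v^*)+\tfrac12v^\top Lv.$$
For undirected graphs, this is the gap function of [14].

**Definition 3.2.** A network is *accelerating in dimension $p$* if $G(v(t))=O(1/t^2)$ for all admissible costs on $\mathbb R^p$ and all trajectories of (3).

By [14, Theorem 4.2], undirected networks are accelerating.

### 3.3. Fast and Slow Variables

Let $\Pi$ be the orthogonal projection onto $\ker L$. Then $\Pi L=L\Pi=0$ and $\operatorname{range}(L)=\ker\Pi$. By (2), algorithm (3) has an equilibrium $(v^*,\nu^*)$. After translating it to the origin and subtracting affine functions from the costs, we may assume that
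$$F_i(0)=0,\qquad \nabla F_i(0)=0,\qquad G(v)=F(v)+\tfrac12v^\top Lv.$$

The component $\Pi\nu$ decouples, and its derivative is a constant times $t^{-\alpha}$. We therefore work in the invariant space $E=\{z:\Pi\nu=0\}$.

Since $\bar h\neq0$, the skew-symmetric map $\Pi J\Pi$ is invertible on $\ker L$. If $z\in E$ and $Kz=0$, then $Lv=0$ and $\Pi Jv=0$. This gives $v=0$ and then $\nu=0$. Hence $K$ is invertible on $E$. Set
$$\tau=\frac{t^2}4,\qquad \gamma=\frac{\alpha-1}2>1,\qquad a=-K^{-1}z',\qquad \sigma=z-a,$$
where a prime on a function denotes $\mathrm d/\mathrm d\tau$. Equation (3) reads
$$\tau z''+(\gamma+1)z'+K(z+\tau z')+\mathcal N(z)=0.$$
Equivalently,
$$a'=-Ka+\frac1\tau\Psi(a,\sigma),\qquad \sigma'=-\frac1\tau\Psi(a,\sigma),\tag{4}$$
where
$$\Psi(a,\sigma)=-\gamma a+\sigma+K^{-1}\mathcal N(a+\sigma).$$
The map $\Psi$ is globally Lipschitz and vanishes at the origin.

## 4. MAIN RESULT

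### 4.1. Modes and Pumps

All spectral notions below refer to $p=1$, so they depend only on the network. In this case $\dim E=2N$, where $N=n-1$. The matrix
$$\Sigma=\operatorname{diag}(I_{n_1},-I_{n_2},-I_{n_1},I_{n_2})$$
satisfies $\Sigma K\Sigma=-K$. Hence the spectrum of $K$ is symmetric about both axes.

**Definition 4.1.** A network is *oscillatory* if the spectrum of $K$ lies on the imaginary axis. It is *regular* if $K|_E$ has simple eigenvalues and the first $n$ entries of each of its eigenvectors are nonzero.

Lemma 4.10 will show that almost every network is regular. For a regular oscillatory network, write the nonzero eigenvalues as $\pm\mathrm j\omega_k$, with distinct *frequencies* $\omega_1,\dots,\omega_N>0$. Choose eigenvectors such that
$$Kr_k=-\mathrm j\omega_kr_k,\qquad l_k^\top K=-\mathrm j\omega_kl_k^\top,\qquad \|r_k\|=1,\qquad l_k^\top r_k=1.$$
Let $\hat r_k$ and $\hat l_k$ consist of their first $n$ entries, and define
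$$\rho_{ki}=\frac{l_{ki}}{\overline{r_{ki}}}\quad(1\le i\le n),\qquad d_k=\hat l_k^\top L\hat r_k.\tag{5}$$
These numbers do not depend on the phase of $r_k$.

**Lemma 4.2.** For a regular oscillatory network, the numbers (5) are real, and no row of $\rho$ is zero. If the network is undirected, all $\rho_{ki}$ equal one. If it is directed, then $\operatorname{rank}\rho\ge2$.

*Proof.* By simplicity of the eigenvalue, the phase of $r_k$ can be chosen so that $\Sigma\bar r_k=r_k$. The normalization then gives $\Sigma\bar l_k=l_k$. Thus $\hat r_k$ and $\hat l_k$ are real on $\mathcal G_1$ and imaginary on $\mathcal G_2$, so the numbers (5) are real.

If $\hat l_k=0$, the eigenvalue equation forces $l_k=0$. Hence no row vanishes. In the undirected case $K$ is skew-symmetric, so $l_k=\bar r_k$.

Suppose that $\rho_{ki}=\theta_k\Delta_{ii}$ for real numbers $\theta_k$ and a real diagonal matrix $\Delta$. For $m=0,1,2$, the spectral decomposition shows that the upper left block of $K^m$ is $Z_m\Delta$, where
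$$Z_m=2\operatorname{Re}\sum_k\theta_k(-\mathrm j\omega_k)^m\,\hat r_k\overline{\hat r_k}^{\,\top}.$$
Here $Z_1$ is skew-symmetric and $Z_2$ is symmetric. The three blocks are $I$, $J$ and $J^2-L^2$. Therefore $\Delta$ is invertible, and
$$\Delta L^2=\Delta Z_1\Delta Z_1\Delta-\Delta Z_2\Delta$$
is symmetric. It follows that $(L^\top)^2\Delta\mathbf 1=0$, so $\Delta$ is constant on each subnetwork. Thus $L_1^2$ and $L_2^2$ are symmetric. By Lemma 2.1, the network is undirected. □

**Definition 4.3.** A *pump* of a regular oscillatory network is a nonzero integer matrix $c\in\mathbb Z^{N\times n}$ such that
$$\sum_kc_{ki}\omega_k=0\quad\text{for all }i,\qquad\quad \sum_i\rho_{ki}c_{ki}>0\quad\text{for all }k\in S,\tag{6}$$
where $S$, the *support* of $c$, is the set of indices of its nonzero rows.

The first condition describes a resonant exchange between modes through the cost of agent $i$. The second says that every participating mode gains from these exchanges. There is no pump if the frequencies are linearly independent over $\mathbb Q$.

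### 4.2. Divergence for Non-Oscillatory Networks

**Theorem 4.4.**

(i) Suppose that a network is not oscillatory. For all $p$ and all admissible costs, there is a nonempty open set of initial states for which
$$\limsup_{t\to\infty}\,t^{-2}\log G(v(t))>0.$$

(ii) For every pair of strongly connected weight-balanced graphs that are not both undirected, a nonempty open set of couplings $H$ gives non-oscillatory networks.

*Proof.* (i) With $w=(a,\sigma)$, system (4) is
$$w'=\mathcal Kw+O(\|w\|/\tau),\qquad \mathcal K=\operatorname{diag}(-K,0).$$
Choose $\delta>0$ smaller than every positive real part of an eigenvalue of $\mathcal K$. Take the difference of suitable Lyapunov forms on the unstable and stable subspaces of $\mathcal K-\delta I$. This gives a quadratic form $Q$, positive somewhere, with
$$\nabla Q(w)^\top\mathcal Kw\ge2\delta Q(w)+\|w\|^2.\tag{7}$$
Hence $Q'\ge2\delta Q$ along (4) for all $\tau\ge\tau_1$, if $\tau_1$ is large. The condition $Q(w(\tau_1))>0$ defines a nonempty open set of initial states. On this set, $\|w(\tau)\|\ge C^{-1}e^{\delta\tau}$.

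Along some sequence $\tau_m\to\infty$, the functions $w(\tau_m+\cdot)/\|w(\tau_m)\|$ converge locally uniformly to a nonzero solution $\tilde w=(\tilde a,\tilde\sigma)$ of $\tilde w'=\mathcal K\tilde w$. It satisfies $Q(\tilde w)\ge0$ on $\mathbb R$, so (7) gives
$$\int_{-\infty}^0e^{-2\delta s}\|\tilde w(s)\|^2\,\mathrm ds<\infty.$$
Thus every component of $\tilde w$ with constant norm vanishes. In particular, $\tilde\sigma=0$.

Write $\tilde a=(\tilde v,\tilde\nu)$. If $L\tilde v\equiv0$, then $\tilde\nu$ is constant and hence zero. Then $\tilde v'=-J\tilde v$, so $\tilde v$ has constant norm and vanishes too, a contradiction. Therefore $\tilde v(s)^\top L\tilde v(s)>0$ for some $s$. At the times $\tau_m+s$, the gap is at least $C^{-1}e^{2\delta\tau_m}$ for large $m$.

(ii) By symmetry, assume that $L_1$ is not symmetric. On the plane of Lemma 2.1, write $L_1^2=B+B'$, with $B$ symmetric and $B'\ne0$ skew-symmetric. Choose $h$ in that plane so that, on the plane,
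$$n_2hh^\top=\lambda_{\max}(B)I-B.$$
Then $L_1^2+n_2hh^\top$ acts there as $\lambda_{\max}(B)I+B'$. It therefore has a nonreal eigenvalue $-s^2$, with an eigenvector $x$.

Take $H=\mathbf 1h^\top$ and $v=(x,Hx/s)$. Then $(s^2I+sJ+L^2)v=0$, so $(v,Lv/s)$ is an eigenvector of $K$ with eigenvalue $-s\notin\mathrm j\mathbb R$. An eigenvalue off the axis persists under small changes of $H$, and such changes can also ensure $\bar h\neq0$. □

### 4.3. Convergence in the Absence of Pumps

For $b,\sigma\in E$ and $T>0$, define
$$\mathcal B(b,\sigma)=K^{-1}\big(\mathcal N(\sigma+b)-\mathcal N(\sigma)\big),\qquad \mathcal A_T(b,\sigma)=\frac1T\int_0^Te^{Ks}\mathcal B(e^{-Ks}b,\sigma)\,\mathrm ds.$$
The next lemma bounds the average amplification of the fast variable by the costs.

**Lemma 4.5.** Consider a regular oscillatory network without pumps, and fix admissible costs. For every $\varepsilon>0$, there are $T>0$ and an inner product $(\cdot,\cdot)_*$ on $E$, invariant under all $e^{Ks}$, such that
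$$(b,\mathcal A_T(b,\sigma))_*\le\varepsilon\|b\|_*^2\qquad\text{for all }b,\sigma\in E.$$

The proof is in the Appendix.

**Theorem 4.6.** A regular oscillatory network without pumps is accelerating in every dimension. For all admissible costs and every trajectory, $(z,t\dot z)$ is bounded, and
$$G(v)=O(1/t^2),\qquad v^\top Lv=O(1/t^4),\qquad \|v-v^*\|=O(1/t).$$

*Proof.* Fix a trajectory, on which the constants may depend. Put $\tau_0=t_0^2/4$ and
$$W(\tau)=1+\sup_{\tau_0\le s\le\tau}s^{3/4}\|a(s)\|.$$

*Step 1: the slow variable.* By (4),
$$K(\tau\sigma)'+\mathcal N(\sigma)=O(\|a\|).\tag{8}$$
Write the strategy part of $\sigma$ as $\xi+\xi^\perp$, with $\xi\in\ker L$ and $\Pi\xi^\perp=0$. The multiplier rows of (8) give the first estimate below. The strategy rows, multiplied by $\Pi$, then give the second:
$$(\tau\xi^\perp)'=O(\|a\|),\qquad \Pi J\Pi(\tau\xi)'+\Pi\nabla F(\xi)=O(\|a\|+\|\xi^\perp\|).\tag{9}$$

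Let $\varphi=F(\xi)$. Convexity gives $\varphi\le\nabla F(\xi)^\top\xi$. Since $F\ge0$ has a Lipschitz gradient, $\|\nabla F(\xi)\|\le C\sqrt\varphi$. The inverse of $\Pi J\Pi$ on $\ker L$ is skew-symmetric, so (9) yields
$$(\tau\varphi)'\le\nabla F(\xi)^\top(\tau\xi)'\le C\sqrt\varphi\,(\|a\|+\|\xi^\perp\|).$$
Together with (8), this gives
$$\big(\sqrt{1+\tau\varphi}\,\big)'\le C\tau^{-1/2}(\|a\|+\|\xi^\perp\|),\qquad \|(\tau\sigma)'\|\le C(\sqrt\varphi+\|a\|+\|\xi^\perp\|).$$
Integrating the first estimate of (9) and then these two estimates, we obtain
$$\|\xi^\perp\|\le CW\tau^{-3/4},\qquad \sqrt{\varphi}\le CW\tau^{-1/2},\qquad \|\sigma\|\le CW\tau^{-1/2}.\tag{10}$$

*Step 2: the fast variable.* Set $b=a-\tau^{-1}K^{-1}\Psi(0,\sigma)$. Since $\Psi$ is Lipschitz, (4) implies that almost everywhere
$$b'=-Kb+\frac1\tau\big(-\gamma b+\mathcal B(b,\sigma)\big)+O\Big(\frac{\|b\|+\|\sigma\|}{\tau^2}\Big).$$
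Choose $\delta\in(0,\frac12)$ and $\varepsilon>0$ with $1+\delta<\gamma-\varepsilon$, and apply Lemma 4.5. Write $R=\|b(\tau)\|+\|\sigma(\tau)\|$. For $0\le s\le T$, Gronwall's inequality gives
$$b(\tau+s)=e^{-Ks}b(\tau)+O(R/\tau),\qquad \sigma(\tau+s)=\sigma(\tau)+O(R/\tau).$$
The map $\mathcal B$ is Lipschitz in both arguments. Variation of constants therefore gives
$$e^{KT}b(\tau+T)=b(\tau)+\frac T\tau\Big(-\gamma b(\tau)+\mathcal A_T(b(\tau),\sigma(\tau))\Big)+O(R/\tau^2).$$
By Lemma 4.5 and the bound $\|\mathcal A_T(b,\sigma)\|\le C\|b\|$,
$$\|b(\tau+T)\|_*\le\Big(1-\frac{(\gamma-\varepsilon)T}\tau+\frac C{\tau^2}\Big)\|b(\tau)\|_*+\frac C{\tau^2}\|\sigma(\tau)\|.$$
Using (10), we find for all large $\tau$ that
$$(\tau+T)^{1+\delta}\|b(\tau+T)\|_*\le\tau^{1+\delta}\|b(\tau)\|_*+CW(\tau)\tau^{\delta-3/2}.$$
The function $W$ is nondecreasing, and $\tau^{\delta-3/2}$ is summable in steps of length $T$. Hence $\|b\|\le CW\tau^{-1-\delta}$. By (10) and the definition of $b$,
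$$\|a(\tau)\|\le CW(\tau)\tau^{-1-\delta}.\tag{11}$$

*Step 3: conclusion.* By (11), $\tau^{3/4}\|a(\tau)\|\le W(\tau)/2$ for large $\tau$. Thus $W$ is bounded, and $\|a\|=O(\tau^{-1-\delta})$ is integrable. Now (9) and (10) give
$$\|\xi^\perp\|=O(1/\tau),\qquad \varphi=O(1/\tau),\qquad \|\sigma\|=O(\tau^{-1/2}).$$
In particular, $\|v-\xi\|=O(1/\tau)$. The assertions follow from
$$F(v)\le2\varphi+C\|v-\xi\|^2,\qquad v^\top Lv\le C\|v-\xi\|^2,\qquad t\dot z=-2\tau Ka.\qquad\square$$

### 4.4. Divergence at Resonance

**Theorem 4.7.** Suppose that a regular oscillatory network has a pump with support $S$, and that the rows of $\rho$ indexed by $S$ have rank at least two. Let $p\ge4|S|$. For every $\alpha>3$ and $\beta\ge0$, there are strongly convex admissible costs and a trajectory of (3) such that
$$\liminf_{t\to\infty}\,t^{-4\beta}G(v(t))>0.$$

*Proof.* It suffices to treat $p=4|S|$. Additional coordinates can be given separate quadratic costs and kept at zero.

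*Step 1: two copies of each mode.* The curvature of the costs will shift the frequencies. We first arrange a resonance that survives these shifts.

For $k\in S$, let $\epsilon_k$ be the sign of a chosen nonzero entry in row $k$ of $\rho$. Put $X_k=\sum_i\rho_{ki}c_{ki}>0$. On the space of real matrices $(e_{ki})_{k\in S,\,i\le n}$ satisfying $\sum_k\epsilon_ke_{ki}=0$ for all $i$, consider the linear map
$$e\mapsto Y,\qquad Y_k=\sum_i\rho_{ki}e_{ki}.$$
This map is onto $\mathbb R^S$. Indeed, if $\pi\neq0$ annihilated its range, then $\pi_k\rho_{ki}=\epsilon_k\Delta_i$ for some vector $\Delta$. The rows of $\rho$ are nonzero, so $\Delta\ne0$. All rows indexed by $S$ would then be proportional, contrary to the hypothesis.

We can therefore choose a rational $e$ with $X_k<Y_k<2X_k$ for all $k\in S$. After multiplying $c$ and $e$ by a common positive integer, we may assume that $e$ is integral.

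Let $\hat S=S\times\{1,2\}$. An index $\kappa=(k,\iota)\in\hat S$ inherits $\omega_\kappa,r_\kappa,l_\kappa,d_\kappa$ and $\rho_{\kappa i}$ from $k$. Define
$$\theta_{(k,\iota)}=\iota\epsilon_k,\qquad m_{(k,1)i}=2c_{ki}-e_{ki},\qquad m_{(k,2)i}=e_{ki}-c_{ki}.$$
Then
$$\sum_\kappa m_{\kappa i}\omega_\kappa=\sum_\kappa m_{\kappa i}\theta_\kappa=0\quad\text{for all }i,\qquad\quad \sum_i\rho_{\kappa i}m_{\kappa i}>0\quad\text{for all }\kappa.\tag{12}$$

*Step 2: the costs.* Identify $\mathbb R^p$ with $\mathbb C^{\hat S}$. Define amplitudes $A_\kappa>0$ and points $\zeta^i\in\mathbb C^{\hat S}$ by
$$(\gamma+\beta)\omega_\kappa A_\kappa^2=\sum_i\rho_{\kappa i}m_{\kappa i},\qquad \zeta^i_\kappa=A_\kappa r_{\kappa i}\ne0.\tag{13}$$
For $u\in\mathbb C$, write $u^{[m]}=u^m$ if $m\ge0$ and $u^{[m]}=\bar u^{|m|}$ if $m<0$. Set $P_i(0)=0$ and
$$P_i(\zeta)=-\Big(\frac{\|\zeta\|}{\|\zeta^i\|}\Big)^{2-\sum_\kappa|m_{\kappa i}|}\operatorname{Im}\prod_\kappa\Big(\frac{\zeta_\kappa}{\zeta^i_\kappa}\Big)^{[m_{\kappa i}]}.$$
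This function is smooth away from zero and positively homogeneous of degree two. Its Hessian is therefore bounded, and its gradient is globally Lipschitz.

At $\zeta^i$ the product equals one, and the differential of $P_i$ is $-\sum_\kappa m_{\kappa i}\,\mathrm d\arg\zeta_\kappa$. In complex notation, its real gradient is thus
$$\big(\nabla P_i(\zeta^i)\big)_\kappa=-\frac{\mathrm j\,m_{\kappa i}}{A_\kappa\overline{r_{\kappa i}}}.\tag{14}$$

Let $q_0$ exceed the Lipschitz constants of all $\nabla P_i$. For sufficiently large $\Theta>0$, there are numbers $q_{\kappa i}\ge q_0$ such that
$$d_\kappa+\sum_iq_{\kappa i}\rho_{\kappa i}|r_{\kappa i}|^2=\Theta\theta_\kappa\omega_\kappa\qquad\text{for all }\kappa.\tag{15}$$
To obtain them, start with all $q_{\kappa i}=q_0$. For each $\kappa$, increase one entry for which $\rho_{\kappa i}$ has the sign of $\theta_\kappa$. Now define
$$F_i(\zeta)=\frac12\sum_\kappa q_{\kappa i}|\zeta_\kappa|^2+P_i(\zeta).$$
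These costs are admissible and strongly convex, and the Nash equilibrium is zero. By (12), they are invariant under the rotations
$$\zeta_\kappa\mapsto e^{\mathrm j(\omega_\kappa s_1+\theta_\kappa s_2)}\zeta_\kappa,\qquad s_1,s_2\in\mathbb R.$$
Consequently, $\Psi$ commutes with these rotations and with positive scalings.

*Step 3: the trajectory.* In complex coordinate $\kappa$, substitute
$$(a^\kappa,\sigma^\kappa)=\tau^{\beta+\mathrm j\Theta\theta_\kappa}e^{\mathrm j\omega_\kappa\tau}w^\kappa.$$
System (4) becomes $w'=Mw+\Phi(w)/\tau$, where
$$(Mw)^\kappa=-\begin{bmatrix}K+\mathrm j\omega_\kappa I&0\\0&\mathrm j\omega_\kappa I\end{bmatrix}w^\kappa,\qquad \Phi^\kappa(w)=\begin{bmatrix}\Psi^\kappa(w)\\-\Psi^\kappa(w)\end{bmatrix}-(\beta+\mathrm j\Theta\theta_\kappa)w^\kappa.$$
As a real operator, $M$ is diagonalizable over $\mathbb C$ with imaginary spectrum. Put $w_*^\kappa=(A_\kappa r_\kappa,0)$. Then $Mw_*=0$, and $\Phi$ is smooth near $w_*$ because all $\zeta^i$ are nonzero.

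The range of $K+\mathrm j\omega_\kappa I$ is the kernel of $l_\kappa^\top$. Thus $\Phi(w_*)\in\operatorname{range}(M)$ if $l_\kappa^\top$ annihilates the first block of $\Phi^\kappa(w_*)$ for every $\kappa$. By (14) and $l_\kappa^\top K^{-1}=(\mathrm j/\omega_\kappa)l_\kappa^\top$, this product equals
$$-(\gamma+\beta+\mathrm j\Theta\theta_\kappa)A_\kappa+\frac{\mathrm jA_\kappa}{\omega_\kappa}\Big(d_\kappa+\sum_iq_{\kappa i}\rho_{\kappa i}|r_{\kappa i}|^2\Big)+\frac1{\omega_\kappa A_\kappa}\sum_i\rho_{\kappa i}m_{\kappa i}.$$
Its real part vanishes by (13), and its imaginary part vanishes by (15).

Lemma 2.2 now gives a solution $w\to w_*$. The corresponding trajectory of (3) extends back to $t_0$ and satisfies $\tau^{-\beta}\|v_i\|\to\|\zeta^i\|>0$. Strong convexity completes the proof. □

**Corollary 4.8.** Consider a regular oscillatory network.

(i) If $\omega_k/\omega_{k'}$ is rational for two linearly independent rows $k,k'$ of $\rho$, the network is not accelerating in any dimension $p\ge8$.

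(ii) Suppose that $p\ge4(n-1)$ and that no row of $\rho$ is a negative multiple of another. Then the network is accelerating if and only if it has no pump.

*Proof.* (i) Take a nonzero integer vector $m$, supported on $\{k,k'\}$, with $m^\top\omega=0$. By independence of the rows, there is $u\in\mathbb Z^n$ with $m_k(\rho u)_k>0$ and $m_{k'}(\rho u)_{k'}>0$. Apply Theorem 4.7 to the pump $mu^\top$.

(ii) In view of Theorems 4.6 and 4.7, it remains to exclude a pump for which the rows of $\rho$ indexed by $S$ have rank one. In that case, $\rho_{ki}=\theta_k\Delta_i$ on $S$ with all $\theta_k>0$. Then (6) gives the contradiction
$$0<\sum_{k\in S}\frac{\omega_k}{\theta_k}\sum_i\rho_{ki}c_{ki}=\sum_i\Delta_i\sum_kc_{ki}\omega_k=0.\qquad\square$$

**Remark 4.9.** Simple imaginary eigenvalues stay imaginary under small changes of the network, by the symmetry of the spectrum. Hence the regular oscillatory networks form a relatively open set, on which $\rho$ is continuous. Near a regular undirected network, all $\rho_{ki}$ are positive, so the condition on the rows in Corollary 4.8(ii) holds.

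### 4.5. The Set of Accelerating Networks

Fix $n_1$ and $n_2$. Let $\mathcal X$ be the vector space of triples $(L_1,L_2,H)$ in which $L_1$ and $L_2$ have zero row and column sums. Measure and topology refer to $\mathcal X$. The networks in which all edge weights are positive form an open subset of $\mathcal X$, which is dense in the set of all networks.

The characteristic polynomial of $K|_E$ is monic and even. Its $N$ remaining coefficients define a polynomial map $\chi:\mathcal X\to\mathbb R^N$.

**Lemma 4.10.** Outside a proper algebraic subset of $\mathcal X$, networks are regular and $\chi$ is a submersion. Almost every undirected network is also regular, with respect to Lebesgue measure on the undirected triples.

*Proof.* For undirected graphs and $H=h\mathbf 1\mathbf 1^\top$, the frequencies are $|h|\sqrt{n_1n_2}$ and the nonzero eigenvalues of $L_1$ and $L_2$. These can be varied independently near complete graphs. The image of $\chi$ therefore has an interior point. By Sard's theorem, some maximal minor of its Jacobian is a nonzero polynomial.

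Fix an agent $i$, say in $\mathcal G_1$. No eigenvector of $K|_E$ vanishes at $i$ exactly when the corresponding observability determinant is nonzero. This determinant is a polynomial on $\mathcal X$. We exhibit an undirected network at which it does not vanish.

Take two paths, with $i$ an endpoint of the first and $i'$ an endpoint of the second. Let row $i'$ of $H$ be $\mathbf 1^\top$, and let the other rows be zero. Then $E$ splits into the invariant subspaces
$$E_1=\{z\in E:\mathbf y=\mu=0,\ \mathbf x\perp\mathbf 1\},\qquad E_2=\{z\in E:\mathbf x\in\mathbb R\mathbf 1,\ \lambda=0\}.$$
Scale $L_1$ so that the spectra on these subspaces are disjoint.

A Laplacian eigenvector of a path cannot vanish at an endpoint, which settles eigenvectors from $E_1$. If an eigenvector from $E_2$ has $x_i=0$, then $\mathbf x=0$. The eigenvalue equations give $y_{i'}=0$ and $L_2^2\mathbf y=\omega^2\mathbf y$. Hence $\mathbf y=\mu=0$, a contradiction.

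At this network $K|_E$ is skew-symmetric and observable from one coordinate, so its eigenvalues are simple. Thus the discriminant and each of the $n$ observability determinants are nonzero polynomials, even when restricted to undirected triples. □

**Theorem 4.11.**

(i) Outside a null set of networks, a network is accelerating if and only if it is oscillatory, in every dimension $p$. The accelerating networks have positive measure.

(ii) If $\max(n_1,n_2)\ge3$ and $p\ge8$, the networks that are not accelerating are dense in the set of all networks.

*Proof.* (i) The rationally dependent vectors $\omega$ form a countable union of hyperplanes. The coefficients of the corresponding polynomials $\prod_k(s^2+\omega_k^2)$ form a null set in $\mathbb R^N$. By Lemma 4.10, its preimage under $\chi$ is null. Thus almost every oscillatory network is regular and has no pump. Theorems 4.4 and 4.6 give the equivalence.

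By Lemma 4.10 and Remark 4.9, the oscillatory networks contain a nonempty open subset of $\mathcal X$. This gives positive measure.

(ii) Under the size condition, the undirected triples form a proper subspace of $\mathcal X$. Hence every network can be approximated by regular directed networks, with all edge weights positive, at which $\chi$ is a submersion.

If such a network is not oscillatory, Theorem 4.4 applies. Otherwise, Lemma 4.2 provides two independent rows $k,k'$ of $\rho$, and they remain independent nearby. Since $\chi$ is a submersion and the roots are simple, the map from networks to frequencies is locally open. An arbitrarily small perturbation therefore makes $\omega_k/\omega_{k'}$ rational, and Corollary 4.8(i) applies. □

### 4.6. Comparison with Existing Results

By Theorem 4.4, the undirectedness assumption in [14, Theorem 4.2] cannot be relaxed for any pair of strongly connected weight-balanced graphs if all couplings are allowed. For a fixed coupling, Theorem 4.6 extends the rate, for admissible costs, to interaction matrices that are not skew-symmetric. These lie outside the settings of [1, 6, 14].

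The obstruction in Theorem 4.7 differs from the eigenvalue obstructions in [5, 11], because it cannot be detected with quadratic costs. For such costs, only harmonics of order at most two occur in (16) below, and no nonconstant one is resonant. Lemma 4.5 and the estimates of Theorem 4.6 then hold on every regular oscillatory network.

Several ideas used here are classical. Theorem 4.4(ii) uses Merkin's observation that circulatory forces destabilize equal frequencies [9]. Lemma 4.5 is an averaging argument [12], and identity (16) is a weighted form of the Manley–Rowe relations [8]. Simultaneous growth of resonant modes is familiar from plasma physics [3]. What is added here is the pump criterion, its realization by convex local costs, and the global rate estimate.

### 4.7. An Explicit Example

Let $n_1=3$, $n_2=1$, and
$$L_1=\begin{bmatrix}2&-2&0\\-1&2&-1\\-1&0&1\end{bmatrix},\qquad L_2=0,\qquad H=\begin{bmatrix}h&0&0\end{bmatrix},$$
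where $h>0$ and $h^2\ne10$. Eliminating $\mathbf y$ and the multipliers shows that the squared frequencies are the eigenvalues of
$$L_1^2+H^\top H=\begin{bmatrix}6+h^2&-8&2\\-3&6&-3\\-3&2&1\end{bmatrix}.$$
The $\mathbf x$-parts of $r_k$ and $l_k$ are right and left eigenvectors of this matrix.

One frequency is $\omega_2=2$. The other two satisfy
$$\omega^4-(9+h^2)\omega^2+3h^2=0,\qquad 0<\omega_1^2<3,\qquad \omega_3^2>9.$$
The right eigenvectors are proportional to $(20,3h^2,2h^2-20)$ for $k=2$, and to $(3-\omega_k^2,3,3)$ for $k=1,3$. The $\mathbf y$-entry is a nonzero multiple of $hx_1$. Thus the network is regular and oscillatory.

The left eigenvector for $k=2$ is proportional to $(0,1,-1)$. The one for $k=1$ has a nonzero first entry, since otherwise $\omega_1^2$ would belong to the spectrum $\{0,4,9\}$ of $L_1^2$. Hence rows 1 and 2 of $\rho$ are independent.

**Case 1 ($h=1$).** The frequencies are $2$ and $\sqrt{5\pm\sqrt{22}}$. The polynomial $\omega^4-10\omega^2+3$ is irreducible over $\mathbb Q$, so taking field traces eliminates $\omega_2$ from any rational relation. Since $\omega_3^2/\omega_1^2$ is irrational, there is no relation. The network is accelerating in every dimension.

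**Case 2 ($h=2$).** The frequencies are $1$, $2$ and $2\sqrt3$. For $p\ge8$ and every $\alpha>3$, some strongly convex game has a trajectory whose gap tends to infinity. The same holds whenever $\omega_1$ is rational. This occurs for a dense set of $h$, because $h^2=\omega_1^2(9-\omega_1^2)/(3-\omega_1^2)$.

**Case 3 ($h$ transcendental).** The pair $(\omega_1,\omega_3)$ lies on the curve $(\omega_1^2-3)(\omega_3^2-3)=-18$, which contains no line. A rational relation would make both frequencies, and hence $h$, algebraic. The network is therefore accelerating in every dimension.

## 5. CONCLUSION

For smooth convex costs, common damping, and scalar coupling blocks with nonzero sum, this paper has determined for almost every strongly connected weight-balanced network whether the algorithm of [14] retains its $O(1/t^2)$ rate. Almost every small directed perturbation of a regular undirected network preserves the rate. However, a dense set of these perturbations destroys it when $p\ge8$ and one subnetwork has at least three agents.

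Theorem 4.7 produces divergent trajectories but does not show that they fill an open set of initial states. That question remains open, as do resonance in dimensions below eight and the extension of Theorem 4.6 to nonsmooth costs.

## APPENDIX. PROOFS OF LEMMAS 2.2 AND 4.5

**Proof of Lemma 2.2.** Choose $w_1$ with $Mw_1=-\Phi(w_*)$. The operator $X\mapsto MX-XM$ is diagonalizable over $\mathbb C$, so its kernel and range are complementary. Hence there is a real $X$ such that
$$B=D\Phi(w_*)+MX-XM$$
commutes with $M$. Substitute
$$w=w_*+\frac{w_1}\tau+\Big(I+\frac X\tau\Big)e^{M\tau}\eta,\qquad s=\log\tau.$$
The matrices $e^{\pm M\tau}$ are bounded. For large $s$ and small $\eta$, Taylor expansion therefore gives
$$\frac{\mathrm d\eta}{\mathrm ds}=B\eta+R(s,\eta),\qquad \|R(s,0)\|\le Ce^{-s},\qquad \|D_\eta R(s,\eta)\|\le C(e^{-s}+\|\eta\|).$$

Choose $\delta\in(0,1)$ such that $B+\delta I$ has no eigenvalue on the imaginary axis. Then $\mathrm d/\mathrm ds-(B+\delta I)$ has an integrable Green function $\Gamma$. On the unit ball of bounded continuous functions on $[s_0,\infty)$, consider
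$$(\mathcal T\psi)(s)=\int_{s_0}^\infty\Gamma(s-u)\,e^{\delta u}R\big(u,e^{-\delta u}\psi(u)\big)\,\mathrm du.$$
Its values have norm at most $C(e^{-(1-\delta)s_0}+e^{-\delta s_0})$, and its Lipschitz constant is at most $Ce^{-\delta s_0}$. For large $s_0$, it is a contraction of the ball. Its fixed point gives a solution $\eta=e^{-\delta s}\psi\to0$. □

**Proof of Lemma 4.5.** Every $b\in E$ has a unique expansion
$$b=2\operatorname{Re}\sum_kr_k\otimes b_k,\qquad b_k\in\mathbb C^p.$$
For $\phi$ in the torus $(\mathbb R/2\pi\mathbb Z)^N$, let $U_\phi$ multiply each $b_k$ by $e^{\mathrm j\phi_k}$. Then $e^{-Ks}=U_{\omega s}$. Write $\langle\cdot\rangle$ for the long-time mean along $\phi=\omega s$.

*Step 1: uniform averaging.* The functions
$$\phi\mapsto\|b\|^{-1}U_{-\phi}\mathcal B(U_\phi b,\sigma),\qquad b\neq0,\quad\sigma\in E,$$
are uniformly bounded and uniformly Lipschitz. To any given accuracy, their Fejér means approximate them by trigonometric polynomials with a common degree and bounded coefficients. Hence $\mathcal A_T$ has a limit $\mathcal A$ as $T\to\infty$, and
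$$\sup_{b\ne0,\ \sigma}\frac{\|\mathcal A_T(b,\sigma)-\mathcal A(b,\sigma)\|}{\|b\|}\to0.$$
The limit is Lipschitz in $b$, uniformly in $\sigma$.

*Step 2: the balance of each mode.* Let
$$v_i(\phi)=\sigma_i+2\operatorname{Re}\sum_kr_{ki}b_ke^{\mathrm j\phi_k}.$$
Since the frequencies are positive and distinct, the $k$th coefficient of $\mathcal A(b,\sigma)$ is
$$\mathcal A^k=\frac{\mathrm j}{\omega_k}\Big(d_kb_k+\sum_{i=1}^nl_{ki}\big\langle e^{-\mathrm j\phi_k}\nabla F_i(v_i(\phi))\big\rangle\Big).$$
We have $d_k\in\mathbb R$, $l_{ki}=\rho_{ki}\overline{r_{ki}}$ and $\partial_{\phi_k}v_i=2\operatorname{Re}(\mathrm jr_{ki}b_ke^{\mathrm j\phi_k})$. It follows that
$$2\omega_k\operatorname{Re}\big(\bar b_k^\top\mathcal A^k\big)=\sum_i\rho_{ki}c_{ki},\qquad c_{ki}=-\big\langle\partial_{\phi_k}(F_i\circ v_i)\big\rangle.\tag{16}$$

For a nonempty set $S$ of modes, let $\mathcal R_S$ be the real span of the integer vectors $m$ supported in $S$ with $m^\top\omega=0$. If $b_k=0$ outside $S$, each column of the matrix $c$ in (16) belongs to $\mathcal R_S$. To see this, approximate $F_i\circ v_i$ in $C^1$ by real trigonometric polynomials in the angles indexed by $S$. The mean gradient of $e^{\mathrm jm^\top\phi}$ is $\mathrm jm$ if $m^\top\omega=0$, and is zero otherwise.

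Now consider the subspace
$$\Big\{\Big(\sum_i\rho_{ki}c_{ki}\Big)_{k\in S}:\text{ every column of }c\text{ belongs to }\mathcal R_S\Big\}.$$
It does not meet the open positive orthant. Otherwise, rational approximation and scaling would produce a pump. By separation, it is orthogonal to a nonzero vector $\pi\ge0$. Thus
$$\sum_{k\in S}\pi_k\omega_k\operatorname{Re}\big(\bar b_k^\top\mathcal A^k\big)=0\qquad\text{whenever }b_k=0\text{ outside }S.\tag{17}$$

*Step 3: the inner product.* Apply (17) to $S=\{1,\dots,N\}$, and let $I_1$ be the support of $\pi$. Remove $I_1$ and repeat. This produces a partition $I_1,I_2,\dots$ of the modes and a weight $\pi_k>0$ for every mode.

For arbitrary $b$, compare $\mathcal A(b,\sigma)$ with its value after the modes in $I_1,\dots,I_{m-1}$ have been deleted from $b$. By (17) and the Lipschitz property,
$$\sum_{k\in I_m}\pi_k\omega_k\operatorname{Re}\big(\bar b_k^\top\mathcal A^k\big)\le C\|b_{I_m}\|\sum_{m'<m}\|b_{I_{m'}}\|,$$
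where $b_I=(b_k)_{k\in I}$. For $\theta\in(0,1)$, define
$$(b,\tilde b)_*=\sum_m\theta^{2m}\sum_{k\in I_m}\pi_k\omega_k\operatorname{Re}\big(\bar b_k^\top\tilde b_k\big).$$
This inner product is invariant under all $U_\phi$. Since $\theta^{2m}\le\theta\cdot\theta^m\theta^{m'}$ for $m'<m$, we obtain
$$(b,\mathcal A(b,\sigma))_*\le C\theta\|b\|_*^2,$$
with $C$ independent of $\theta$. Choose $\theta$ so that $C\theta\le\varepsilon/2$, and then choose $T$ by Step 1. □
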